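# Quasi-interpolation with random centers from an unknown log-concave measure: quasi-polynomially many centers suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Hu, Sun and Zhou construct a stochastic quasi-interpolant by discretizing a quotient of two convolutions. Their concentration inequalities require $N\gtrsim h^{-d}$ centers at bandwidth $h$. We remove this exponential requirement for the Gaussian kernel and all log-concave sampling measures, normalized to have covariance at most the identity and barycenter of norm at most $d$. We project their quasi-interpolant onto a finite family that depends on neither the measure nor its domain. For targets bounded by one, the result recovers the quotient to accuracy $\epsilon$ in the natural weighted $L^2$-norm, with failure probability at most $\exp\{-N\epsilon^2/300\}$, once $\log N\ge Ch^{-2}\log^5(d/(h\epsilon))$. The same number of centers recovers the smoothed sampling density in $L^1$, a task that requires $d^{c\log d}$ centers already for $h=1$. These results concern sample size, not running time. For strongly log-concave measures we also prove a dimension-free Jackson theorem for polynomials, whose $L^2$-gradient form is sharp up to a factor of two. At fixed accuracy and fixed convexity parameter, it makes both sample size and running time polynomial in $d$.

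**Keywords.** Stochastic quasi-interpolation; Curse of dimensionality; Log-concave measure; Jackson inequality; Concentration inequality

## 1. Introduction

Quasi-interpolation builds approximants directly from sampled values [4]. Its Monte Carlo versions [7, 8] accept random centers and need no description of the law that produced them. This is attractive in high dimensions, where that law is hard to estimate. Even for log-concave densities, the minimax Hellinger error decays no faster than $N^{-1/(d+1)}$ when $d\ge2$ [12].

Gao, Hu, Sun and Zhou [7] derive their scheme from a variational problem. With the outer integral extended to the whole space, it asks to minimize
$$
J(g)=\int_{\mathbb R^d}\int_\Omega [f(t)-g(x)]^2\psi_h(x-t)\,d\mu(t)\,dx .
$$
Here $\mu$ is a probability measure on a convex set $\Omega\subset\mathbb R^d$. Throughout, $\psi_h$ is the Gaussian density with mean zero and covariance $h^2I$. The minimizer is
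$$
f_{\min}=\frac{(f\mu)*\psi_h}{\rho_h},\qquad \rho_h=\mu*\psi_h, \tag{1.1}
$$
and $J(g)-J(f_{\min})=\|g-f_{\min}\|^2_{L^2(\rho_h)}$. Independent centers $X_1,\dots,X_N$ with law $\mu$ give the discretization
$$
Q_h^rf(x)=\frac{1}{N r_h(x)}\sum_{j=1}^Nf(X_j)\psi_h(x-X_j),\qquad r_h(x)=\frac1N\sum_{j=1}^N\psi_h(x-X_j).
$$

The $L^1$-error of $Q_h^rf$ is shown in [7] to have a tail of the form $\exp\{-CN\epsilon^2\}$, which is proposed there as a partial remedy for the curse of dimensionality. The bound applies only when $N\gtrsim h^{-d}\epsilon^{-2}$. An exponential threshold is inherent in $r_h$. Indeed, let $\mu$ be standard Gaussian, $h\le1$ and $d$ large. Then nearly all the mass of $r_h$ lies in $N$ balls of radius $1.1h\sqrt d$, and each such ball has $\rho_h$-mass at most $e^{-cd}$.

This leaves the question of whether the data determine (1.1) long before that threshold. We show that they do for every log-concave $\mu$. This class contains the uniform and truncated Gaussian measures on all convex bodies.

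We construct a finite family of quotients of the form (1.1), depending only on $d,h,\epsilon$. Let $\widehat g$ be the member closest to $Q_h^rf$ in $L^2(r_h)$. The analysis has two phases. In Phase I we show that $f_{\min}$ and $\rho_h$ are described, to high accuracy, by a low-degree polynomial map of a Gaussian vector. In Phase II we select such a description from the data. Under the normalization in Assumption 1, for $|f|\le1$, $0<h,\epsilon\le1$ and
$$
\log N\ge C h^{-2}\log^5\frac{d}{h\epsilon}, \tag{1.2}
$$
Theorem 3.3 gives
$$
\mathbb P\{\|\widehat g-f_{\min}\|_{L^2(\rho_h)}>\epsilon\}\le e^{-N\epsilon^2/300},\qquad
\mathbb P\{\|\psi_h*\widehat g-f\|_{L^2(\mu)}>2\omega_f(h)+\epsilon\}\le e^{-N\epsilon^2/300}.
$$
Here $\omega_f$ is the modulus of continuity, and all constants are absolute. The same theorem recovers $\rho_h$ in $L^1$. Theorem 3.4 shows that this last task requires $d^{c\log d}$ centers for $h=1$ and $\epsilon=1/2$. Its sample complexity is therefore quasi-polynomial and not polynomial.

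Selecting $\widehat g$ requires an exhaustive search, and we do not claim that it is efficient. A second argument leads to an efficient method when $\mu$ is $\kappa$-strongly log-concave, as are the truncated Gaussians used in the simulations of [7]. By following (1.1) as $h\to\infty$, we prove in Theorem 3.5 that
$$
\inf_{\deg p\le m}\|f-p\|_{L^2(\mu)}\le\frac{2}{\sqrt{\kappa(m+1)}}\,\|\nabla f\|_{L^2(\mu)} \tag{1.3}
$$
in every dimension.

The closest work on function recovery is that of Bizeul and Klartag [1]. They obtain minimax regression rates for Lipschitz functions under isotropic log-concave measures, in a range of sample sizes, *assuming* polynomial approximation at rate $m^{-1/2}$. Their multivariate examples are product measures. Inequality (1.3) establishes that rate for all strongly log-concave measures. Theorem 3.3 needs no such assumption, and it uses a single family of approximants for all $\mu$.

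For the smoothed density, Goldfeld, Greenewald, Niles-Weed and Polyanskiy [10] bound the error of $r_h$ by $C^dN^{-1/2}$ for sub-Gaussian $\mu$ and fixed $h$. Gatmiry, Kelner and Lee [9] obtain quasi-polynomial bounds when $\mu$ is supported on a few balls of bounded radius. They use piecewise polynomial approximation of the score. We know of no earlier subexponential bound that covers all unknown log-concave measures. Sources of individual techniques are credited where they are used.

Section 2 collects notation and tools. Section 3 states and proves the main results. Section 4 records what remains open.

## 2. Mathematical preliminaries

We assume $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\gamma_d$ for the standard Gaussian measure, and $G$ for a vector with this law, independent of $X\sim\mu$. The space of polynomials of total degree at most $m$ is $\mathcal P_m$. The clipping of $a\in\mathbb R$ is $[a]=\max\{-1,\min\{a,1\}\}$.

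A probability density $e^{-V}$ is *log-concave* if $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex. It is *$\kappa$-strongly log-concave* if $V-\kappa|x|^2/2$ is convex. It is *isotropic* if it has mean zero and identity covariance. The support $\Omega$ of $\mu$ may be unbounded.

**Assumption 1.** The measure $\mu$ has a log-concave density, $\operatorname{Cov}(\mu)\preceq I$, and $|\mathbb EX|\le d$.

Every log-concave density satisfies this assumption after a translation and a dilation.

For $f:\Omega\to\mathbb R$, let $\omega_f(h)=\sup\{|f(x)-f(y)|:x,y\in\Omega,\ |x-y|\le h\}$.

**Lemma 2.1.** *If $\omega_f(h)<\infty$, there is a function $g$ on $\mathbb R^d$ with Lipschitz constant at most $\omega_f(h)/h$ such that $|f-g|\le\omega_f(h)$ on $\Omega$.*

*Proof.* Convexity of $\Omega$ gives $|f(x)-f(y)|\le(1+|x-y|/h)\,\omega_f(h)$. Hence $g(x)=\inf_{y\in\Omega}\{f(y)+\omega_f(h)|x-y|/h\}$ has both properties. ∎

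The Brascamp–Lieb inequality [3] states that a $\kappa$-strongly log-concave measure $\nu$ satisfies
$$
\operatorname{Var}_\nu g\le\kappa^{-1}\int|\nabla g|^2\,d\nu \tag{2.1}
$$
for locally Lipschitz $g$. The conditional law of $X$ given $rX+G=y$ is
$$
d\mu_{r,y}(x)\propto \exp\{r\langle y,x\rangle-r^2|x|^2/2\}\,d\mu(x).
$$
It is $r^2$-strongly log-concave whenever $\mu$ is log-concave. Denote its mean by $v_r(y)$ and its covariance by $A_r(y)$. By (2.1), $\|A_r(y)\|_{\rm op}\le r^{-2}$. Note that $f_{\min}(x)=\int f\,d\mu_{1/h,\,x/h}$.

For small $r$ we use the following estimate of Klartag and Lehec. It is [15, Lemma 5.2] combined with the bound of [14], with localization time $t=r^2$; see also [16]. There is an absolute constant $c_0\in(0,1/2]$ such that every isotropic log-concave $\mu$ with compact support satisfies
$$
\mathbb P\{\|A_r(rX+G)\|_{\rm op}\ge2\}\le e^{-c_0/r^2},\qquad 0<r\le c_0/\log d. \tag{2.2}
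$$

For a smooth map $T:\mathbb R^d\to\mathbb R^n$, regard $D^kT(y)$ as a linear map from the Hilbert space $(\mathbb R^d)^{\otimes k}$ to $\mathbb R^n$. Its operator norm is
$$
\|D^kT\|_*=\sup_{|e|=1}\|D^k\langle e,T\rangle\|_{\rm HS}.
$$
This norm is submultiplicative under compositions and tensor products, and $\|D^kT\|_{\rm HS}^2\le n\|D^kT\|_*^2$.

The next lemma iterates the Poincaré inequality on polynomials whose derivatives have mean zero, a device used by Kothari and Steinhardt [18].

**Lemma 2.2.** *Let $\mu$ be log-concave with compact support, and let $g$ be measurable and bounded on $\Omega$. For $r>0$ and $k\ge1$,*
$$
\Big\|D_y^k\int g\,d\mu_{r,y}\Big\|_{\rm HS}\le k!\,(\operatorname{Var}_{\mu_{r,y}}g)^{1/2}.
$$
*In particular, $\|D^kv_r(y)\|_*\le k!\,\|A_r(y)\|_{\rm op}^{1/2}$.*

*Proof.* Put $\nu=\mu_{r,y}$ and
$$
E_\theta(x)=\frac{e^{\langle\theta,x\rangle}}{\int e^{\langle\theta,x'\rangle}d\nu(x')},\qquad W_k(x)=D^k_\theta E_\theta(x)\big|_{\theta=0}.
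$$
Since $\int E_\theta\,d\nu=1$, we have $\int W_k\,d\nu=0$ for $k\ge1$. Since $\nabla_xE_\theta=\theta E_\theta$, every symmetric $k$-tensor $B$ satisfies
$$
\partial_i\langle W_k,B\rangle=k\langle W_{k-1},B(e_i,\cdot)\rangle .
$$
Starting from $W_0=1$, inequality (2.1) gives by induction
$$
\|\langle W_k,B\rangle\|_{L^2(\nu)}\le k!\,r^{-k}\|B\|_{\rm HS}.
$$
The derivative in the statement is the symmetric tensor $r^k\int(g-\int g\,d\nu)W_k\,d\nu$. Pair it with $B$ and apply the Cauchy–Schwarz inequality. Taking $g(x)=\langle e,x\rangle$ gives the last assertion. ∎

We end this section with two standard inequalities. Let $F$ be a smooth map with bounded derivatives of all positive orders, and let $F=\sum_nF_n$ be its Hermite expansion. Then
$$
\int\|D^kF\|_{\rm HS}^2\,d\gamma_d=\sum_n n(n-1)\cdots(n-k+1)\|F_n\|^2_{L^2(\gamma_d)}.
$$
Thus the projection $\Pi_mF=\sum_{n\le m}F_n$ satisfies
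$$
\|F-\Pi_mF\|^2_{L^2(\gamma_d)}\le(2/m)^k\int\|D^kF\|_{\rm HS}^2\,d\gamma_d,\qquad m\ge2k. \tag{2.3}
$$
Next, let $\bar\xi$ be the average of $N$ independent copies of $\xi$, where $|\xi-\mathbb E\xi|\le M$. Bernstein's inequality states that, for either sign and $t>0$,
$$
\mathbb P\{\pm(\bar\xi-\mathbb E\xi)\ge t\}\le\exp\Big\{-\frac{Nt^2}{2\operatorname{Var}\xi+2Mt/3}\Big\}. \tag{2.4}
$$

## 3. The main results

We first study the convolution quotient without sampling. We then construct the estimator and bound the number of centers from both sides. The last subsection treats polynomial approximation.

### 3.1. Approximation via convolution

In high dimensions, most of the mass of $\rho_h$ may lie outside $\Omega$. One further convolution brings $f_{\min}$ back to $\mu$ with no dimensional loss.

**Theorem 3.1.** *Let $\mu$ be log-concave, and let $f$ and $g$ be bounded measurable functions on $\Omega$ and $\mathbb R^d$, respectively. Then*
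$$
\|f-\psi_h*g\|_{L^2(\mu)}\le2\omega_f(h)+\|g-f_{\min}\|_{L^2(\rho_h)}.
$$

*Proof.* Let $Y=X+hG$, so that $f_{\min}(Y)=\mathbb E[f(X)\mid Y]$. By Jensen's inequality and the triangle inequality,
$$
\|f-\psi_h*g\|_{L^2(\mu)}\le\big(\mathbb E|f(X)-g(Y)|^2\big)^{1/2}\le\big(\mathbb E\operatorname{Var}(f(X)\mid Y)\big)^{1/2}+\|g-f_{\min}\|_{L^2(\rho_h)}.
$$
Split $f$ as in Lemma 2.1. The conditional law of $X$ is $h^{-2}$-strongly log-concave. By (2.1), the Lipschitz part has conditional standard deviation at most $\omega_f(h)$. The remainder is bounded by $\omega_f(h)$. ∎

For the rest of this subsection, $\mu$ is isotropic, log-concave and compactly supported, $f$ is measurable with $|f|\le1$, and $R\ge1$. Define maps $T_r:\mathbb R^d\to\mathbb R^d$ by
$$
\partial_rT_r(z)=v_r(T_r(z)),\qquad T_0(z)=z.
$$
This is a reparametrization of the heat-flow transport of Kim and Milman [13]. Mikulincer and Shenfeld [19] used covariance estimates to bound moments of the first derivative of a related transport. We need derivatives of all orders.

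The field $v_r$ is smooth, and it is bounded together with each spatial derivative on $[0,R]\times\mathbb R^d$. For every test function $\varphi$,
$$
\frac d{dr}\mathbb E\varphi(rX+G)=\mathbb E\langle\nabla\varphi(rX+G),v_r(rX+G)\rangle .
$$
Uniqueness for the continuity equation shows that
$$
T_r(G)\ \text{ has the law of }\ rX+G. \tag{3.1}
$$
Set
$$
F(z)=\int f\,d\mu_{R,T_R(z)},\qquad \alpha_r(z)=\|A_r(T_r(z))\|_{\rm op}^{1/2},\qquad \Lambda_r(z)=\int_0^r\alpha_t(z)\,dt .
$$

**Lemma 3.1.** *For all $z$ and $k\ge1$, both $\|D^kT_R(z)\|_*$ and $\|D^kF(z)\|_{\rm HS}$ are at most $k^ke^{k\Lambda_R(z)}$.*

*Proof.* Fix $z$ and put $b_k(r)=\|D^kT_r(z)\|_*/k!$. For a sequence $b$, write
$$
B_k(b)=\sum_{j=1}^k\ \sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}b_{k_1}\cdots b_{k_j}.
$$
Faà di Bruno's formula expresses $D^k(v_r\circ T_r)$ as a sum over the partitions of $\{1,\dots,k\}$. A partition with block sizes $k_1,\dots,k_j$ contributes
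$$
D^jv_r\circ(D^{k_1}T_r\otimes\dots\otimes D^{k_j}T_r),
$$
composed with an isometric permutation of the tensor factors. Lemma 2.2 gives $\|D^jv_r\|_*\le j!\,\alpha_r$, and the factor $j!$ counts the orderings of the blocks. Therefore $\|D^k(v_r\circ T_r)\|_*\le k!\,\alpha_rB_k(b(r))$, and
$$
b_k(r)\le\mathbf 1_{\{k=1\}}+\int_0^r\alpha_tB_k(b(t))\,dt .
$$

Let $a_k=k^{k-1}/k!$. The tree function $\tau(x)=\sum_{k\ge1}a_kx^k$ satisfies $\tau=xe^\tau$, and hence $x\tau'=\tau/(1-\tau)$. Comparing coefficients gives $ka_k=B_k(a)$. It follows that $\bar b_k(r)=a_ke^{k\Lambda_r}$ satisfies
$$
\bar b_k(r)=a_k+\int_0^r\alpha_tB_k(\bar b(t))\,dt .
$$
Now $B_k(b)$ is $b_k$ plus a polynomial in $b_1,\dots,b_{k-1}$ with nonnegative coefficients. Induction on $k$ and Gronwall's inequality yield $b_k\le\bar b_k$. This proves the bound for $T_R$.

By Lemma 2.2, the $j$th derivative of $y\mapsto\int f\,d\mu_{R,y}$ has norm at most $j!$. The same expansion gives $\|D^kF\|_{\rm HS}\le k!\,B_k(\bar b(R))=k^ke^{k\Lambda_R}$. ∎

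**Lemma 3.2.** *For every integer $k\ge\log d$, we have $\mathbb Ee^{2k\Lambda_R(G)}\le(CRk)^{2k}$.*

*Proof.* Let $r_0=c_0/k$, and let $I_r$ be the indicator of the event $\alpha_r(G)^2\ge2$. Since $\alpha_r\le1/r$ everywhere,
$$
\Lambda_R(G)\le2r_0+\log(R/r_0)+Z,\qquad Z=\int_0^{r_0}I_r\,\frac{dr}r .
$$
For $x\ge0$, the event $Z>x+1$ implies $\int_0^{r_0e^{-x}}I_r\,dr/r>1$. Note that $c_0/r_0^2\ge2k$. By Markov's inequality, (3.1) and (2.2),
$$
\mathbb P\{Z>x+1\}\le\int_0^{r_0e^{-x}}e^{-c_0/r^2}\frac{dr}r\le\exp\{-c_0e^{2x}/r_0^2\}\le e^{-4kx}.
$$
Thus $\mathbb Ee^{2kZ}\le2e^{2k}$, which gives the claim. ∎

The two lemmas combine into the structural result behind our estimator.

**Theorem 3.2.** *Let $\mu$ be isotropic, log-concave and compactly supported, and let $|f|\le1$ and $R\ge1$. There is an absolute constant $C_1$ such that, for all integers $k\ge\log d$ and $m\ge C_1R^2k^4$,*
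$$
\|T_R-\Pi_mT_R\|_{L^2(\gamma_d)}^2+\|F-\Pi_mF\|_{L^2(\gamma_d)}^2\le(d+1)e^{-2k}.
$$

*Proof.* Compactness of the support makes $\Lambda_R$ bounded, so (2.3) applies. By Lemmas 3.1 and 3.2, the left side is at most
$$
(d+1)(2/m)^kk^{2k}(CRk)^{2k}=(d+1)\big(2C^2R^2k^4/m\big)^k .
$$
Take $C_1\ge\max\{2,\,2e^2C^2\}$. ∎

### 3.2. Stochastic quasi-interpolation

Fix $0<h,\epsilon\le1$ and set
$$
\eta=h\epsilon^2/100,\qquad R=2/h,\qquad k=\lceil\log(d/\eta)\rceil,\qquad m=\lceil C_1R^2k^4\rceil .
$$
Consider the polynomial maps $(p,q):\mathbb R^{2d}\to\mathbb R^d\times\mathbb R$ of degree at most $m$, with the norm of $L^2(\gamma_{2d})$. They form a space of dimension at most $(d+1)(2d+1)^m$. By the usual volume argument, its ball of radius $3d$ has an $\eta$-net $\mathcal N$ with
$$
\log|\mathcal N|\le(d+1)(2d+1)^m\log(9d/\eta)\le\exp\Big\{Ch^{-2}\log^5\frac d{h\epsilon}\Big\}. \tag{3.2}
$$
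Write $\phi=\psi_{h/\sqrt2}$. To each $(p,q)\in\mathcal N$ we attach a probability density and a quotient:
$$
\rho^{p}(x)=\int\phi(x-p(z))\,d\gamma_{2d}(z),\qquad
g^{p,q}(x)=\frac1{\rho^p(x)}\int[q(z)]\,\phi(x-p(z))\,d\gamma_{2d}(z).
$$
These functions do not depend on $\mu$ or $f$, and $|g^{p,q}|\le1$.

**Lemma 3.3.** *Let $\mu$ satisfy Assumption 1, and let $f$ be measurable with $|f|\le1$. Then some $(p,q)\in\mathcal N$ satisfies*
$$
\|\rho^p-\rho_h\|_{L^1(\mathbb R^d)}\le\epsilon/6,\qquad\|g^{p,q}-f_{\min}\|_{L^2(\rho_h)}\le\epsilon/2 .
$$

*Proof.* Let $\mu'$ be $\mu$ conditioned on a large ball. Choose the ball so that the densities of $\mu$ and $\mu'$ are within $\eta$ in $L^1$, and so that the mean $b$ and covariance $\Sigma$ of $\mu'$ satisfy $|b|\le2d$ and $\Sigma\preceq2I$.

Write $\mu'$ as the law of $b+\Sigma^{1/2}X'$ with $X'$ isotropic. Form $T_R$ and $F$ from the law of $X'$ and the function $f(b+\Sigma^{1/2}\,\cdot\,)$. For $z=(z_1,z_2)\in\mathbb R^{2d}$, put
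$$
S(z)=b+\frac h2\Sigma^{1/2}T_R(z_1)+\Big(\frac{h^2}2I-\frac{h^2}4\Sigma\Big)^{1/2}z_2 .
$$
By (3.1), the pair $(S(z),F(z_1))$ under $\gamma_{2d}$ has the law of
$$
\Big(b+\Sigma^{1/2}X'+\frac h2\Sigma^{1/2}G+\Big(\frac{h^2}2I-\frac{h^2}4\Sigma\Big)^{1/2}G',\ \ \mathbb E\big[f(b+\Sigma^{1/2}X')\mid RX'+G\big]\Big),
$$
where $G'$ is a further independent standard Gaussian vector. The first component is a function of $RX'+G$ and $G'$, and its total noise has covariance $h^2I/2$. Hence
$$
\mu'*\psi_h=\int\phi(\cdot-S)\,d\gamma_{2d},\qquad(f\mu')*\psi_h=\int F\,\phi(\cdot-S)\,d\gamma_{2d}.
$$

The norm of $(S,F)$ in $L^2(\gamma_{2d})$ is at most $3d$. Since $\|\frac h2\Sigma^{1/2}\|_{\rm op}\le1$ and $(d+1)e^{-2k}\le\eta^2$, Theorem 3.2 places $(S,F)$ within $\eta$ of its Hermite projection of degree $m$. So it lies within $2\eta$ of some $(p,q)\in\mathcal N$.

We have $\|\phi(\cdot-x)-\phi(\cdot-x')\|_{L^1}\le\sqrt2\,|x-x'|/h$ and $|[q]-F|\le|q-F|$. Including the error from replacing $\mu$ by $\mu'$, we obtain
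$$
\|\rho^p-\rho_h\|_{L^1}\le4\eta/h,\qquad\|g^{p,q}\rho^p-f_{\min}\rho_h\|_{L^1}\le6\eta/h .
$$
The first bound is less than $\epsilon/6$. Since $|g^{p,q}|\le1$ and $|f_{\min}|\le1$, the two bounds together give
$$
\int(g^{p,q}-f_{\min})^2\rho_h\le2\int|g^{p,q}-f_{\min}|\,\rho_h\le20\eta/h\le\epsilon^2/4 .\qquad∎
$$

We now define the estimators, breaking ties by a fixed ordering of $\mathcal N$. Let $\widehat g$ minimize
$$
\int_{\mathbb R^d}(g-Q_h^rf)^2\,r_h\,dx \tag{3.3}
$$
among the functions $g^{p,q}$. For the density we use the minimum distance method of Yatracos; see [6]. Let $\mathcal A$ consist of the sets $\{\rho^p>\rho^{p'}\}$ arising from pairs of elements of $\mathcal N$. Let $\widehat\rho$ minimize $\max_{A\in\mathcal A}|\int_A(\rho-r_h)|$ among the densities $\rho^p$. Both estimators use only $d,h,\epsilon$ and the data.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $0<h,\epsilon\le1$ and let $N$ satisfy (1.2). For every $\mu$ satisfying Assumption 1 and every measurable $f$ with $|f|\le1$, each of the three inequalities*
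$$
\|\widehat g-f_{\min}\|_{L^2(\rho_h)}\le\epsilon,\qquad
\|\psi_h*\widehat g-f\|_{L^2(\mu)}\le2\omega_f(h)+\epsilon,\qquad
\|\widehat\rho-\rho_h\|_{L^1(\mathbb R^d)}\le\epsilon
$$
*holds with probability at least $1-\exp\{-N\epsilon^2/300\}$.*

*Proof.* For $|g|\le1$, put $\Delta_g=\|g-f_{\min}\|^2_{L^2(\rho_h)}$ and
$$
\xi_g(t)=\int\big\{(f(t)-g(x))^2-(f(t)-f_{\min}(x))^2\big\}\psi_h(x-t)\,dx .
$$
The average $\bar\xi_g=N^{-1}\sum_j\xi_g(X_j)$ differs from (3.3) by a quantity independent of $g$. So $\widehat g$ minimizes $\bar\xi_g$. We have $|\xi_g|\le4$ and $\mathbb E\xi_g(X)=\Delta_g$. The expression in braces is at most $4|g-f_{\min}|$ in absolute value, so $\mathbb E\xi_g(X)^2\le16\Delta_g$.

If $\Delta_g>\epsilon^2$, then (2.4) with $M=8$ and $t=\Delta_g/2$ gives
$$
\mathbb P\{\bar\xi_g\le\epsilon^2/2\}\le e^{-N\epsilon^2/150}.
$$
The function $g_*$ supplied by Lemma 3.3 has $\Delta_{g_*}\le\epsilon^2/4$. Taking $t=\epsilon^2/4$ gives
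$$
\mathbb P\{\bar\xi_{g_*}\ge\epsilon^2/2\}\le e^{-N\epsilon^2/150}.
$$
Consequently $\Delta_{\widehat g}\le\epsilon^2$ outside an event of probability at most $(|\mathcal N|+1)e^{-N\epsilon^2/150}$. This is the first inequality. It implies the second by Theorem 3.1.

For the third, let $\rho_*$ be the density from Lemma 3.3, and put $\delta=\max_{A\in\mathcal A}|\int_A(r_h-\rho_h)|$. By the definitions of $\mathcal A$ and $\widehat\rho$,
$$
\|\widehat\rho-\rho_*\|_{L^1}=2\max_{A\in\mathcal A}\Big|\int_A(\widehat\rho-\rho_*)\Big|\le4\max_{A\in\mathcal A}\Big|\int_A(\rho_*-r_h)\Big|\le2\|\rho_*-\rho_h\|_{L^1}+4\delta .
$$
Thus $\|\widehat\rho-\rho_h\|_{L^1}\le\epsilon/2+4\delta$. Each $\int_Ar_h$ is an average of $N$ independent variables in $[0,1]$ with mean $\int_A\rho_h$. Hoeffding's inequality gives $\mathbb P\{\delta>\epsilon/8\}\le2|\mathcal N|^2e^{-N\epsilon^2/32}$.

By (3.2), a large enough constant in (1.2) ensures $\log(2|\mathcal N|^2)\le N\epsilon^2/300$. Both failure probabilities are then at most $e^{-N\epsilon^2/300}$. ∎

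For the third inequality, no method can replace (1.2) by a bound on $N$ that is polynomial in $d$.

**Theorem 3.4.** *Let $d$ be sufficiently large. Suppose an estimator $\widetilde\rho$ based on $N$ independent centers satisfies $\mathbb P\{\|\widetilde\rho-\mu*\psi_1\|_{L^1}\le1/2\}\ge1/2$ for every $\mu$ satisfying Assumption 1. Then $N\ge d^{c\log d}$.*

*Proof.* Let $n=\lfloor\sqrt d\rfloor$ and $\ell=\lfloor(\log d)/16\rfloor$. The span of the Hermite polynomials of degree exactly $\ell$ on $\mathbb R^n$ has dimension at least $\binom n\ell$. It therefore contains unit vectors $P_1,\dots,P_K$ of $L^2(\gamma_n)$ at mutual distance at least $1$, with $\log K\ge c\binom n\ell$.

Gaussian hypercontractivity gives $\int P_i^4\,d\gamma_n\le9^\ell$. Put $M=4\cdot3^\ell$ and $g_i=[P_i/M]$. Then $\|P_i-Mg_i\|^2_{L^2(\gamma_n)}\le9^\ell/M^2=1/16$. Hence, for $i\ne j$, the component of degree $\ell$ of $g_i-g_j$ has norm at least $1/(2M)$.

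Let $U_ag(x)=\int g(ax+\sqrt{1-a^2}\,z)\,d\gamma_n(z)$. This operator multiplies the component of degree $\ell$ by $a^\ell$. Set
$$
H_i=U_{1/\sqrt2}\,g_i-\int g_i\,d\gamma_n,\qquad \nu_i=(1+H_i/10)\gamma_n .
$$
We have $|H_i|\le2$, and differentiating the Gaussian kernel gives $\|D^2H_i\|_{\rm op}\le\sqrt2$. So $\nu_i$ is a $\frac12$-strongly log-concave probability measure. Its covariance is at most $2I$, its mean has norm at most $1/5$, and its relative entropy with respect to $\gamma_n$ is at most $1/25$.

Let $\mu_i$ be the image of $\nu_i^{\otimes n}\otimes\gamma_{d-n^2}$ under $x\mapsto x/\sqrt2$. It satisfies Assumption 1. After dilation by $\sqrt{2/3}$, the measure $\mu_i*\psi_1$ becomes $(w_i\gamma_n)^{\otimes n}\otimes\gamma_{d-n^2}$, where
$$
w_i=1+U_{1/\sqrt3}H_i/10\in[0.8,1.2].
$$
For $i\ne j$,
$$
\int(\sqrt{w_i}-\sqrt{w_j})^2\,d\gamma_n\ge c\,\|w_i-w_j\|^2_{L^2(\gamma_n)}\ge c\,6^{-\ell}M^{-2}\ge c\,54^{-\ell}\ge c\,d^{-1/4}.
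$$
The Hellinger affinity is multiplicative over products, so the affinity of $\mu_i*\psi_1$ and $\mu_j*\psi_1$ is at most $\exp\{-cnd^{-1/4}\}$. For large $d$, their $L^1$-distance therefore exceeds $1$.

The estimator thus identifies a uniformly chosen index $i$ with probability at least $1/2$. The mutual information between $i$ and the centers is at most $Nn/25$. Fano's inequality [5] gives
$$
Nn/25+\log2\ge\tfrac12\log K\ge c(n/\ell)^\ell,
$$
and the result follows. ∎

### 3.3. Polynomial approximation and least squares

We now regard (1.1) as a function of the bandwidth. For a bounded function $u$ and $s>0$, write
$$
\varrho_s=\mu*\psi_{\sqrt s}=e^{-V_s},\qquad u_s=\frac{(u\mu)*\psi_{\sqrt s}}{\varrho_s},\qquad
\mathcal I_u(s)=\int u_s^2\,\varrho_s,\qquad \mathcal D_u(s)=\int|\nabla u_s|^2\varrho_s .
$$
Klartag and Putterman [17] proved that $\mathcal D_u/\mathcal I_u$ is nonincreasing when $\mu$ is log-concave. We follow their computation but keep its curvature term. This produces a monotone frequency, in the spirit of Poon [20], whose limit at infinite bandwidth detects orthogonality to polynomials.

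**Lemma 3.4.** *Let $\mu$ be $1$-strongly log-concave with compact support, and let $u$ be Lipschitz on $\Omega$. Then $\mathcal I_u'=-\mathcal D_u$ and*
$$
\int_0^s\mathcal D_u(t)\,dt=\|u\|^2_{L^2(\mu)}-\mathcal I_u(s)\le\frac s{1+s}\|\nabla u\|^2_{L^2(\mu)}. \tag{3.4}
$$
*If $u$ is also orthogonal to $\mathcal P_m$ in $L^2(\mu)$, then*
$$
\mathcal I_u(s)\le(1+s)^{-(m+1)}\|u\|^2_{L^2(\mu)}. \tag{3.5}
$$

*Proof.* Let $Y_s=X+\sqrt s\,G$. The conditional law of $X$ given $Y_s=y$ is $(1+1/s)$-strongly log-concave. By (2.1),
$$
D^2V_s(y)=\frac1sI-\frac1{s^2}\operatorname{Cov}(X\mid Y_s=y)\succeq\frac1{1+s}I. \tag{3.6}
$$
Locally uniformly in $s>0$, the function $u_s$ and each of its spatial derivatives are bounded, $D^2V_s$ is bounded, and $\varrho_s$ has Gaussian decay. This justifies the differentiations and integrations by parts below.

Both $\varrho_s$ and $u_s\varrho_s$ solve $\partial_sw=\frac12\Delta w$. With $\mathcal H=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$, it follows that
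$$
\mathcal Hu_s=0,\qquad\frac d{ds}\int g\,\varrho_s=\int(\mathcal Hg)\,\varrho_s
$$
for the functions $g(s,y)$ used here. Direct calculation gives
$$
\mathcal H(u_s^2)=-|\nabla u_s|^2,\qquad
\mathcal H|\nabla u_s|^2=-\|D^2u_s\|_{\rm HS}^2-2\langle D^2V_s\nabla u_s,\nabla u_s\rangle .
$$
The first identity yields $\mathcal I_u'=-\mathcal D_u$. Also, $\|u\|^2_{L^2(\mu)}-\mathcal I_u(s)=\mathbb E\operatorname{Var}(u(X)\mid Y_s)$. Applying (2.1) conditionally proves the inequality in (3.4). It also shows that $\mathcal I_u(0+)=\|u\|^2_{L^2(\mu)}$, which gives the equality.

Now let $u\ne0$ be orthogonal to $\mathcal P_m$. Gaussian convolution is injective, so $\mathcal I_u>0$. Put $L_s=\Delta-\nabla V_s\cdot\nabla$. Bochner's identity reads
$$
\int(L_su_s)^2\varrho_s=\int\big(\|D^2u_s\|_{\rm HS}^2+\langle D^2V_s\nabla u_s,\nabla u_s\rangle\big)\varrho_s .
$$
Since $\mathcal D_u=-\int u_s(L_su_s)\,\varrho_s$, the Cauchy–Schwarz inequality and (3.6) give
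$$
-\mathcal D_u'=\int(L_su_s)^2\varrho_s+\int\langle D^2V_s\nabla u_s,\nabla u_s\rangle\varrho_s\ \ge\ \frac{\mathcal D_u^2}{\mathcal I_u}+\frac{\mathcal D_u}{1+s}.
$$
This says that the frequency
$$
\beta(s)=(1+s)\frac{\mathcal D_u(s)}{\mathcal I_u(s)}=-(1+s)(\log\mathcal I_u)'(s)
$$
is nonincreasing.

Next we examine large $s$. With $r=s^{-1/2}\le1$,
$$
u_s(y/r)=\frac{\int u(x)e^{r\langle y,x\rangle-r^2|x|^2/2}\,d\mu(x)}{\int e^{r\langle y,x\rangle-r^2|x|^2/2}\,d\mu(x)} .
$$
In the Taylor expansion of the exponential in $r$, the coefficient of $r^j$ is a polynomial of degree at most $j$ in $x$. Orthogonality removes all terms with $j\le m$ from the numerator. Since $\Omega$ is compact, we get $|u_s(y/r)|\le Kr^{m+1}e^{K|y|}$, where $K$ may depend on $\mu,u,m$ but not on $r$ or $y$. Substituting $y=rX+G$ shows that $\mathcal I_u(s)=O(s^{-(m+1)})$.

If $\beta(s_0)<m+1$ for some $s_0$, monotonicity would bound $\mathcal I_u(s)$ below by a positive multiple of $(1+s)^{-\beta(s_0)}$ for all $s\ge s_0$. This contradicts the decay just proved. Hence $\beta\ge m+1$ everywhere, and integration gives (3.5). ∎

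The constant $K$ does not appear in (3.5). This is why the next result is free of the dimension.

**Theorem 3.5.** *Let $\mu$ be $\kappa$-strongly log-concave with $\kappa>0$, and let $m\ge0$. Then (1.3) holds for every locally Lipschitz $f$ on $\mathbb R^d$. Moreover, every measurable $f$ on $\Omega$ satisfies*
$$
\inf_{p\in\mathcal P_m}\|f-p\|_{L^2(\mu)}\le3\,\omega_f\Big(\frac1{\sqrt{\kappa(m+1)}}\Big). \tag{3.7}
$$

*Proof.* By dilation we may take $\kappa=1$. Suppose first that the support is compact. All norms below are those of $L^2(\mu)$. Let $u$ be $f$ minus its orthogonal projection onto $\mathcal P_m$, and put $a=m/2$.

Polarizing the identities of Lemma 3.4, and using $\mathcal I_u(s)\to0$ as $s\to\infty$, we find
$$
\|u\|^2=\int uf\,d\mu=\int_0^\infty\!\!\int\langle\nabla u_s,\nabla f_s\rangle\varrho_s\,dy\,ds .
$$
The Cauchy–Schwarz inequality gives
$$
\|u\|^4\le\int_0^\infty(1+s)^a\mathcal D_u(s)\,ds\ \int_0^\infty(1+s)^{-a}\mathcal D_f(s)\,ds .
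$$
By integration by parts and (3.5), the first factor is
$$
\|u\|^2+a\int_0^\infty(1+s)^{a-1}\mathcal I_u(s)\,ds\le\frac{m+1}{m+1-a}\|u\|^2 .
$$
The weight $(1+s)^{-a}$ is nonincreasing, and $s/(1+s)=\int_0^s(1+t)^{-2}dt$. So (3.4) bounds the second factor by
$$
\|\nabla f\|^2\int_0^\infty(1+s)^{-a-2}\,ds=\frac{\|\nabla f\|^2}{a+1}.
$$
Therefore
$$
\|u\|^2\le\frac{4(m+1)}{(m+2)^2}\|\nabla f\|^2\le\frac4{m+1}\|\nabla f\|^2 .
$$

For unbounded support, assume $\|\nabla f\|<\infty$ and condition $\mu$ on increasing balls. The conditioned measures remain $1$-strongly log-concave. Their approximating polynomials are bounded in $L^2(\mu)$ on a fixed ball of positive measure, so a subsequence converges in $\mathcal P_m$. Fatou's lemma gives (1.3).

Finally, (3.7) follows from (1.3) and Lemma 2.1 with $h=(\kappa(m+1))^{-1/2}$. ∎

For $\mu=\gamma_d$, a Hermite polynomial of degree $m+1$ shows that the constant $2$ in (1.3) cannot be replaced by a number below $1$.

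Theorem 3.5 leads to a method whose cost is that of a single least-squares problem.

**Corollary 3.1.** *Let $f$ be measurable with $|f|\le1$, and let $0<h,\epsilon\le1$. Assume one of the following.*

1. *The measure $\mu$ is $\kappa$-strongly log-concave, $m=\lfloor1/(\kappa h^2)\rfloor$ and $B=\mathbb R^d$.*
2. *The measure $\mu$ is isotropic and log-concave, $m=\lfloor t^2\sqrt d/h^2\rfloor$ and $B=\{|x|\le\sqrt d+t\}$. Here $t=C_2\log(2/\epsilon)$ with a sufficiently large absolute constant $C_2$.*

*Let $\widehat f$ be a least-squares fit to the data from $\{p\mathbf 1_B:p\in\mathcal P_m\}$, clipped to $[-1,1]$. If $D=\binom{d+m}m$ and $N\ge D\epsilon^{-2}\log(2D/\epsilon)$, then*
$$
\big(\mathbb E\|\widehat f-f\|^2_{L^2(\mu)}\big)^{1/2}\le C(\omega_f(h)+\epsilon).
$$

*Proof.* By [11, Theorem 11.3], clipped least squares over a linear space $\mathcal V$ of dimension at most $D$ satisfies, for every design measure,
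$$
\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\le\frac{CD(1+\log N)}N+8\inf_{g\in\mathcal V}\|f-g\|^2_{L^2(\mu)} .
$$
The first term is at most $C\epsilon^2$. In case (1), inequality (3.7) bounds the second term.

In case (2), the Poincaré constant of $\mu$ is bounded by an absolute constant, by the Kannan–Lovász–Simonovits theorem [2, Theorem 1.1]. The resulting exponential concentration gives $\mathbb E\exp\{c\,\big||X|-\sqrt d\big|\}\le2$. Hence $\mu(B^c)\le\epsilon^2$.

Put $\kappa=1/(t^2\sqrt d)$ and $d\widetilde\mu=Z^{-1}e^{-\kappa(|x|^2-d)/2}d\mu$, where $Z$ normalizes the measure. Then $\widetilde\mu$ is $\kappa$-strongly log-concave. Since $|x|^2-d\ge2\sqrt d\,(|x|-\sqrt d)$ and $t^{-2}\le c$, we have $Z\le2$. On $B$ we have $|x|^2-d\le3t^2\sqrt d$, so $d\mu/d\widetilde\mu\le2e^{3/2}<9$ there. Applying (3.7) to $\widetilde\mu$ gives $p\in\mathcal P_m$ with $\|f-p\mathbf 1_B\|_{L^2(\mu)}\le\epsilon+9\omega_f(h)$. ∎

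## 4. Concluding remarks

Fix $h$ and $\epsilon$, and consider targets bounded by one. For an unknown strongly log-concave measure with fixed $\kappa$, Corollary 3.1 recovers the target with polynomially many centers and arithmetic operations. For an unknown isotropic log-concave measure, it needs $\exp\{O(\sqrt d\log d)\}$ of each. Theorem 3.3 lowers the number of centers to $\exp\{O(\log^5d)\}$ for every measure satisfying Assumption 1, at the price of an exhaustive search.

Three questions remain open. The first is whether the estimators of Theorem 3.3 can be replaced by ones that run in quasi-polynomial time. The second is the exact power of $\log d$ in the logarithm of the number of centers needed to recover $\mu*\psi_1$; our results place it between $2$ and $5$. The third is whether polynomially many centers suffice to recover $f$ under every unknown log-concave measure. Theorem 3.4 concerns the density and does not rule this out.
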